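# The limits of ItsOPT: deterministic complexity of the high-order proximal oracle in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ItsOPT framework of Kabgani and Ahookhosh, an upper-level method minimizes a nonconvex function through its proximal operator of order $p>1$. We determine how many exact proximal calls the best deterministic upper level needs to find an approximate proximal fixed point in each fixed dimension $n\ge2$. The bounds match up to constants when $(n-2)(p-1)\ne1$, and up to logarithms otherwise. For costs with a bounded initial gap and $(n,p)\neq(3,2)$, the high-order proximal-point algorithm (HiPPA) has optimal order if and only if $(n-2)(p-1)>1$. Below this threshold one can gain a power, and on it, for $n\ge4$, extrapolation gains a power of a logarithm. Off the threshold, we also obtain matching bounds for sufficiently ill-conditioned Kurdyka-Łojasiewicz (KL) classes with exponent $\theta\in[1-1/p,1)$. In particular, if $p<1/(1-\theta)$, no deterministic upper level with a fixed proximal parameter converges linearly on all KL functions with exponent $\theta$, even in the plane.

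## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ \varphi(x)$$
in the following setting.

**Assumption 1.1 (Basic assumptions).**

**(a)** The parameters $n\ge2$, $p>1$ and $\gamma>0$ are fixed.

**(b)** The cost $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (lsc), has a finite infimum $\varphi^*$, and is finite at the starting point $x^0=0$.

The high-order Moreau envelope (HOME) is
$$\varphi^p_\gamma(x):=\min_y\Big(\varphi(y)+\frac1{p\gamma}\|x-y\|^p\Big).$$
The set of minimizers, $\operatorname{prox}^p_{\gamma\varphi}(x)$, defines the high-order proximal operator (HOPE). In ItsOPT [1], a lower level solves this subproblem, and an upper level applies a zeroth-, first- or second-order method to HOME. The simplest instance is HiPPA, $x^{k+1}\in\operatorname{prox}^p_{\gamma\varphi}(x^k)$. Boosted HiPPA adds a search direction and a line search.

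Two guarantees of [1] concern us. With exact subproblems and $\varphi(0)-\varphi^*\le\Delta$, the residual falls below $\epsilon$ within $O(\gamma\Delta/\epsilon^p)$ iterations [1, Remark 4.4]. If $\varphi$ has KL exponent $\theta$ and $p=1/(1-\theta)$, bounded runs converge linearly, under conditions on the errors and directions [1, Corollary 4.12]. Plain HiPPA already has both guarantees. We ask whether any other upper level can have better ones.

### 1.1. Contribution and related works

The answer depends on three exponents:
$$b:=\frac{(n-1)(p-1)}p,\qquad \beta:=\min\{1,b\},\qquad \alpha:=\min\Big\{b,\frac{p(n-1)}{n-1+p}\Big\}.$$
The sign of $b-1$ is that of $(n-2)(p-1)-1$, and $\alpha=b$ exactly when $b\le1$. All results concern deterministic methods. Upper bounds assume exact calls, while lower bounds also apply to inexact ones.

**(i) Matching bounds for proximal fixed points.** Suppose that the initial gap is at most $\Delta$ and the initial sublevel set has radius at most $\rho\le\infty$. For $b\ne1$ and small $\epsilon$, the optimal number of calls has order
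$$\min\big\{(\gamma\Delta/\epsilon^p)^\beta,\ (\rho/\epsilon)^\alpha\big\}$$
(Theorem 5.1). The lower bound allows the method to use every derivative of HOME and to reduce $\gamma$ adaptively.

**(ii) A logarithmic gain on the threshold.** For $b=1$ and $n\ge4$, the exponent in HiPPA's bound is optimal, but the bound can be divided by $\log^{(n-3)/2}(\gamma\Delta/\epsilon^p)$ (Theorem 3.4). For the order $p=1.25$, which performs best in the experiments of [1], HiPPA's bound is therefore optimal exactly when $n\ge7$.

**(iii) Matching bounds under the KL property.** For $b\ne1$, $p=1/(1-\theta)$ and a large condition number $\kappa$, the optimal number of calls for accuracy $\delta$ has order $\kappa^\beta\log(\Delta/\delta)$. For smaller $p$ it is an explicit power of $1/\delta$. Each method has one hard function that works for all accuracies (Theorem 5.4).

The closest earlier work concerns stationary points of functions with Lipschitz gradients, the analogue of $p=2$. Vavasis [3] began the study of fixed dimensions. Bubeck and Mikulincer [4] introduced gradient flow trapping and the cut-and-flow method, and Hollender and Zampetakis [5] settled the planar case. The recent preprints [6, 7] prove lower bounds in higher fixed dimensions, including the optimality of gradient descent [6]. Trapping under higher-order smoothness is studied in [8]. We claim no new exponent for $p=2$.

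The lower bounds of [9], and those for Polyak-Łojasiewicz classes in [10, 11], let the dimension grow. All these works use local oracles, whereas one call to HOPE solves a global nonconvex problem. For HiPPA itself, [1, 2] prove upper rates. We know of no earlier matching bounds for HOPE of general order in fixed dimension, and of no analogue of (ii).

Several ideas are borrowed. Subsection 3.1 adapts the algorithms of [4, 5]. The variance argument in Subsection 3.2 comes from selective prediction [12, 13]. Resisting oracles for local search go back to [14], and our escape through nested scales resembles Kutz's strategy in the angel game [15]. Lemma 2.3 uses standard covering and chaining arguments [16].

### 1.2. Paper organization

Section 2 defines the oracle and proves two lemmas. Section 3 gives the algorithms, and Section 4 constructs the resisting oracle. Section 5 derives the complexity theorems, and Section 6 lists what remains open.

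## 2. Preliminaries and notation

The closed Euclidean ball is $\mathbf B(x;r)$. An $h$-net of a set is a subset within distance $h$ of each of its points. We write $\partial\varphi$ for the limiting subdifferential [17]. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $n$ and $p$, and also on $\theta$ in Subsection 5.2. Under Assumption 1.1, HOME is continuous and HOPE has nonempty values [1, Theorem 3.4].

**Definition 2.1 (Oracle and complexity).**

**(a)** A *query* is a pair $(x,\gamma')$ with $0<\gamma'\le\gamma$. The answer is the germ at $x$ of $(\varphi^p_{\gamma'},\operatorname{prox}^p_{\gamma'\varphi})$. Thus, two costs give the same answer when these maps agree near $x$.

**(b)** A *method* chooses its queries and its output deterministically from earlier answers. It may know all the parameters of the problem class.

**(c)** A point $x$ is an *$\epsilon$-fixed point* if $\operatorname{dist}(x,\operatorname{prox}^p_{\gamma\varphi}(x))\le\epsilon$.

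**(d)** $\operatorname{Compl}(\Delta,\rho,\epsilon)$ is the least number of calls with which a method can output an $\epsilon$-fixed point of every cost satisfying
$$\varphi(0)-\varphi^*\le\Delta,\qquad\{\varphi\le\varphi(0)\}\subseteq\mathbf B(0;\rho).$$

Our algorithms take $\gamma'=\gamma$ and use only the value of HOME and one proximal point. An exact answer meets every inexactness tolerance, so our lower bounds also hold for the oracle of [1].

Set
$$H:=p\gamma\Delta/\epsilon^p,\qquad L:=\rho/\epsilon.$$
After replacing $\varphi$ by $p\gamma\epsilon^{-p}\varphi(\epsilon\,\cdot)$, we may assume that $p\gamma=\epsilon=1$, with gap $H$ and radius $L$. We use this normalization until Section 5, and write $u$ for HOME and $\operatorname{prox}$ for HOPE. A HiPPA step longer than $1$ then lowers $\varphi$ by more than $1$. Hence, HiPPA needs at most $H+1$ calls.

**Lemma 2.2 (Descent along proximal segments).** Let $z\in\mathbb R^n$, $y\in\operatorname{prox}(z)$ and $R=\|y-z\|$.

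**(a)** If $R\ge1$, then $u(w)\le u(z)-\|w-z\|$ for all $w\in[z,y]$.

**(b)** For each $h\ge1$ there is $z'\in\mathbf B(z;h)$ such that $u(w)\le u(z)-\|w-z\|$ on $[z,z']$ and $u\le u(z)+(2h)^p$ on $\mathbf B(z';h)$.

*Proof.* (a) With $t=\|w-z\|$, we have $u(w)\le u(z)-R^p+(R-t)^p\le u(z)-R^{p-1}t$.

(b) If $R\le h$, take $z'=z$. Then $u\le\varphi(y)+(2h)^p$ on $\mathbf B(z';h)$. Otherwise, take $z'\in[z,y]$ at distance $h$ from $z$. Then (a) applies, and $u\le\varphi(y)+R^p=u(z)$ on $\mathbf B(z';h)$. ∎

The lower bound will require paths that avoid a finite family of balls $\mathcal B=\{\mathbf B(c_i;\sigma_i)\}$ with positive radii. Define its *mass* by $m(\mathcal B):=\sum_i\sigma_i^{n-1}$. Fix a small constant $c_n\in(0,2^{1-n})$, chosen in the next proof. A ball $\mathbf B(x;s)$ with $s>0$ is *heavy* if
$$\sum_{c_i\in\mathbf B(x;s)}\sigma_i^{n-1}>c_ns^{n-1}.$$
A point is *free* for $\mathcal B$ if it is the center of no heavy ball. Free points lie outside $\bigcup\mathcal B$ and remain free for subfamilies. Put $\Lambda:=30$.

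**Lemma 2.3 (Paths among balls).** There is $A=A(n)\ge1$ such that each $\mathcal B$ has an associated finite family $\mathcal B^*$, with $m(\mathcal B^*)\le A\,m(\mathcal B)$, for which the following hold.

**(a)** Every point that is not free for $\mathcal B$ lies in $\bigcup\mathcal B^*$.

**(b)** If $d>0$ and $\mathbf B(x;d)\subseteq\bigcup\mathcal B$, then $\mathbf B(x;3d)\subseteq\bigcup\mathcal B^*$.

**(c)** Any two points $x,y$ that are free for $\mathcal B$ are joined by a polygonal path of length at most $\Lambda\|x-y\|$ that misses $\bigcup\mathcal B$.

*Proof.* Heavy balls have bounded radii. The basic covering theorem [16, Theorem 1.2] gives disjoint heavy balls $\mathbf B(x_k;s_k)$ such that each heavy ball of radius $s$ meets one with $s_k\ge s/2$. There are finitely many, because each contains some $c_i$. Set $\mathcal B^*:=\{\mathbf B(x_k;9s_k)\}$. Its mass is at most $9^{n-1}m(\mathcal B)/c_n$, and it covers $\mathbf B(x;3s)$ whenever $\mathbf B(x;s)$ is heavy. This proves (a).

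Suppose that no ball $\mathbf B(x;t)$ with $t\ge s$ is heavy. If $\mathbf B(c_i;\sigma_i)$ meets $\mathbf B(x;s)$, then $\sigma_i^{n-1}\le c_n(s+\sigma_i)^{n-1}$. Hence, $\sigma_i\le s$ and $c_i\in\mathbf B(x;2s)$. It follows that
$$m\big(\{B\in\mathcal B: B\cap\mathbf B(x;s)\ne\emptyset\}\big)\le c_n(2s)^{n-1}.\tag{2.1}$$

(b) We have $\sum\sigma_i^n\le(\sum\sigma_i^{n-1})^{n/(n-1)}$, so balls satisfying (2.1) have too little volume to cover $\mathbf B(x;s)$. Thus, some $\mathbf B(x;t)$ with $t\ge d$ is heavy.

(c) Let $s=\|x-y\|>0$. Consider the chain of balls
$$\mathbf B(x;2^{-k}s),\dots,\mathbf B(x;s/2),\mathbf B(x;s),\mathbf B(y;s),\mathbf B(y;s/2),\dots,\mathbf B(y;2^{-k}s),$$
with $k$ so large that the first and last miss $\bigcup\mathcal B$. Let $E,E'$ be equal or consecutive members. For some $t$, both have radius at least $t/2$ and lie in one ball of radius $t$ centered at $x$ or $y$.

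Choose $X\in E$ and $X'\in E'$ independently and uniformly. Given $X$, the segment $[X,X']$ meets $\mathbf B(c_i;\sigma_i)$ with probability at most $C(\sigma_i/\|X-c_i\|)^{n-1}$, by the volume of the cone subtended by that ball. Averaging over $X$ gives at most $C(\sigma_i/t)^{n-1}$. By (2.1), if $c_n$ is small enough, the segment meets $\bigcup\mathcal B$ with probability at most $1/10$.

Say that two points see each other if their segment misses $\bigcup\mathcal B$. By Markov's inequality, each member of the chain contains a point that sees more than half of that member and more than half of the next one. Consecutive chosen points therefore see a common point in the later member. Join them through these common points, and join $x$ and $y$ to the two ends. The radii decrease geometrically on both sides, and the total length is at most $26s$. ∎

## 3. Upper-level methods faster than HiPPA

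### 3.1. Trapping a proximal orbit

For $\lambda\in[0,1]$, write $z\preceq_\lambda x$ if $u(z)+\lambda\|z-x\|\le u(x)$. This relation is transitive.

**Definition 3.1 (Trap).** A *trap* is a triple $(Q,x,\lambda)$, where $Q$ is a closed cube, $x\in Q$, and no $z\in\partial Q$ satisfies $z\preceq_\lambda x$.

Start HiPPA from the point $x$ of a trap. By Lemma 2.2(a), it stays in $Q$ as long as its steps are longer than $1$. After $k\geq1$ such steps,
$$\varphi(x^k)+k\le u(x)\le\varphi(x^k)+(\operatorname{diam}Q)^p.$$
A trap of bounded size thus yields a $1$-fixed point in $O(1)$ calls.

**Theorem 3.2 (Cost of resolving a trap).** Given a trap $(Q,x,\lambda)$ with side $\ell_0$, one can find $z$ and $y\in\operatorname{prox}(z)$ with $\|z-y\|\le1$ and $\varphi(y)\le u(x)$ using

**(a)** $O(1+\ell_0^b)$ calls if $\lambda\le1/2$;

**(b)** $O(1+\ell_0^{p(n-1)/(n-1+p)})$ calls if $\lambda=0$.

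*Proof.* We shrink the trap without increasing $u(x)$, and finish with HiPPA.

Let the current trap have side $\ell$, and let $h\in[1,\ell]$. Divide $Q$ into $4^n$ equal cubes, and let $W$ be the union of their boundaries. Query an $h$-net $G$ of $\{z\in Q:\operatorname{dist}(z,W)\le h\}$ with $O((\ell/h)^{n-1})$ points. Let $x'$ minimize $u$ over $\{g\in G\cup\{x\}:g\preceq_\lambda x\}$. By transitivity, $(Q,x',\lambda)$ is a trap. With $C_1=2^p+2$, we claim that
$$u(z)+\lambda\|z-x'\|\ge u(x')-C_1h^p\qquad(z\in W).\tag{3.1}$$
Suppose that this fails at $z$, and take $z'$ from Lemma 2.2(b). All points $w\in[z,z']$ satisfy $w\preceq_\lambda x'$, so $z'\in Q$. Some $g\in G$ is then within distance $h$ of $z'$, and
$$u(g)+\lambda\|g-x'\|\le u(z)+(2h)^p+2h+\lambda\|z-x'\|<u(x').$$
This contradicts the choice of $x'$.

(a) In each coordinate, discard the outer quarter of $Q$ that is farther from $x'$. The remaining cube $Q'$ has side $3\ell/4$. Its new faces lie in $W$, at distance at least $\ell/4$ from $x'$. By (3.1), the triple $(Q',x',\lambda+5C_1h^p/\ell)$ is a trap, provided that its last entry is at most $1$.

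Choose $h^p=\max\{1,c\,\ell(\ell/\ell_0)^{(p-1)/2}\}$, and stop when $\ell$ falls below a large constant. For small $c$, the increments of $\lambda$ sum to at most $1/2$. Each round costs $O((\ell\ell_0)^{b/2})$ calls, and these costs sum to $O(\ell_0^b)$.

(b) Run $\lfloor C_1h^p\rfloor+1$ HiPPA steps from $x'$. If one has length at most $1$, we are done. Otherwise, Lemma 2.2(a) and (3.1) show that the last point $x''\in Q$ satisfies $u(x'')<\min_Wu$. The small cube containing $x''$ is then a trap with $\lambda=0$. Taking $h=\ell^{(n-1)/(n-1+p)}$ and summing over the rounds gives the bound. ∎

### 3.2. Extrapolation at the critical order

In this subsection, $n\ge4$ and $b=1$, so that $(n-1)/p=n-2$. We predict that the next displacement will repeat the previous one, and test the prediction on the boundary of a small cube. A path of bounded speed cannot defeat these predictions at many scales at once.

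An *$(r,V,q)$-routine* starts from any queried point $x$, makes at most $qr$ calls, and returns one of the following:

- a $1$-fixed point;
- a trap with $\lambda=0$ and side at most $r$;
- a queried point $x'$ with $u(x')\le u(x)-r$ and $\|x'-x\|\le Vr$.

By Lemma 2.2(a), a unit step toward a proximal point gives a $(1,1,1)$-routine. Repeating a routine $k$ times multiplies $r$ by $k$.

**Lemma 3.3 (Improving a routine).** Let $r\ge1$, $V\in[1,2]$, $q\in(0,1]$ and $\xi\in(0,1/32]$. An $(r,V,q)$-routine yields an $(r',(1+3\xi)V,\frac{15}{16}q)$-routine with $r'\ge r$ and
$$\log r'\le\log r+C(q\xi^{n-2})^{-2/(n-3)}.$$

*Proof.* For a small constant $c_0$, put
$$\omega:=c_0(q\xi^{n-2})^{1/(n-3)}\le c_0\xi,\qquad T:=\lceil72/\omega^2\rceil.$$
By repetition we may assume that $r\ge C\omega^{-p/(p-1)}$, which adds $O(\log(1/\omega))$ to $\log r$. For $s\ge r$, the number $h$ defined by $(2h)^p=\xi s/2$ then lies in $[1,\omega s]$.

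*Construction.* We define blocks of order $k=0,\dots,T$ and nominal length $2^kr$. A block of order $0$ runs the given routine. If it returns a fixed point or a trap, we return that too.

A block of order $k+1$ consists of two blocks of length $s=2^kr$, the second of which may be *skipped*. Run the first half, from $x$ to $x'$. If at least half of its nominal length was skipped, simply run the second half. Otherwise, let $Q$ be the cube with center $2x'-x$ and side $2\omega s$. Query an $h$-net of the $h$-neighborhood of $\partial Q$, which takes
$$O\big((\omega s/h)^{n-1}\big)=O\big(\omega^{n-1}\xi^{-(n-2)}s\big)\tag{3.2}$$
calls. There are two cases.

1. A net point $g$ satisfies $u(g)\le u(x')-(1-\xi)s$. Move to $g$ and declare the second half skipped.
2. There is no such point. Lemma 2.2(b) then gives $u>u(x')-(1-\xi/2)s$ on $\partial Q$. Run the second half, ending at $x''$. If $x''\in Q$ and less than half of this second block was skipped, return $(Q,x'',0)$.

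A block of length $s$ with skipped fraction $f$ lowers $u$ by at least $(1-\xi f)s$ and has displacement at most $(V+\xi f)s$. Both bounds add over the two halves, so only skipped blocks need checking. Their decrease is required in case 1. Their displacement is at most
$$(V+\xi/2)s+(\sqrt n+1)\omega s\le(V+\xi)s.$$
In particular, a triple returned in case 2 is a trap.

*At least one eighth is skipped.* Suppose that the block of order $T$ is completed. Define the velocity of a block as its displacement divided by its nominal length. Sub-blocks of a skipped block count as skipped and inherit its velocity. A block whose halves have velocities $v_1,v_2$ has velocity $(v_1+v_2)/2$, and
$$\tfrac12\big(\|v_1\|^2+\|v_2\|^2\big)=\big\|\tfrac12(v_1+v_2)\big\|^2+\tfrac14\|v_1-v_2\|^2.$$
If a block of positive order has skipped fraction below $1/4$, both halves have skipped fraction below $1/2$. Case 2 then occurred with $x''\notin Q$, so $\|v_1-v_2\|>\omega$.

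If the total skipped fraction were below $1/8$, this would apply to at least half of the blocks of each positive order. The mean squared velocity at order $0$ would then be at least $T\omega^2/8\ge9$. This is impossible, since all velocities have norm at most $V+\xi<3$.

*Cost.* By (3.2), the number of calls per unit of nominal length is at most
$$\tfrac78q+CT\omega^{n-1}\xi^{-(n-2)}\le\big(\tfrac78+Cc_0^{n-3}\big)q\le\tfrac{29}{32}q$$
for small $c_0$. Take $r'=(1-\xi)2^Tr$. The claim follows from $\frac{29}{32(1-\xi)}\le\frac{15}{16}$ and $\frac{V+\xi}{1-\xi}\le(1+3\xi)V$. ∎

**Theorem 3.4 (Logarithmic acceleration).** If $n\ge4$, $b=1$ and $H\ge2$, a $1$-fixed point can be found with $O(H/\log^{(n-3)/2}H)$ calls.

*Proof.* We may assume that $H$ is large. Starting from the $(1,1,1)$-routine, apply Lemma 3.3 for $i=0,\dots,I-1$ with
$$q_i=(15/16)^i,\qquad\xi_i=c\,(15/16)^{(I-i)/(2(n-2))}.$$
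For small $c$, we have $\prod_i(1+3\xi_i)\le2$, whatever the value of $I$. We obtain an $(r,2,q_I)$-routine with
$$\log r\le C\sum_{i<I}(16/15)^{(I+i)/(n-3)}\le C'q_I^{-2/(n-3)}.$$
Choose the largest $I$ for which the right-hand side is at most $\frac12\log H$. Then $r\le\sqrt H$ and $q_I\asymp\log^{-(n-3)/2}H$.

Since $u(0)-\inf u\le H$, repeating the routine gives a fixed point or a trap within $q_I(H+r)+1$ calls. By Theorem 3.2(a), a trap costs $O(\sqrt H)$ further calls. ∎

## 4. A resisting oracle for HOPE

The adversary builds the cost from descending polygonal paths. Each answer creates an obstacle that later paths must avoid. An obstacle can be very large when the query is far from all points of low value. The adversary therefore lays down a dense set of such points at each scale before answering.

### 4.1. Positions and moves

A *position* consists of a cost $\varphi$ and the list of answered queries. The cost has a unique minimizer $w$, called the *tip*, with *height* $v=\varphi(w)$. Initially, $\operatorname{dom}\varphi=\{0\}$.

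Each query $(x_i,\gamma_i)$ is answered truthfully for the current cost. With $K_i=\gamma/\gamma_i\ge1$ and $u_i=\varphi^p_{\gamma_i}(x_i)$, we record
$$f_i(y):=u_i+1-K_i\|x_i-y\|^p.$$
Let $F:=\max_if_i$, with $F=-\infty$ before the first answer. The added $1$ is a margin that will preserve germs.

Put $a:=2p$. A *move with drop $d>0$* selects a point $z$ and finitely many polygonal paths ending at $z$. Each has length at most $d/a$, and one starts at the tip. Constant paths are allowed. A point of a path receives the value
$$v-d+a\cdot(\text{remaining length}),$$
which lies in $[v-d,v]$. The new cost is the pointwise minimum of the old cost and these values. It is lsc with compact domain, and its tip is $z$. The move is *legal* if $F\le v-d$ on all its paths.

**Lemma 4.1 (Properties of moves).**

**(a)** At each $y\in\operatorname{dom}\varphi$ other than the tip, the value $\varphi(y)$ is attained on a path with positive remaining length. Hence, $\varphi(y+se)\le\varphi(y)-as$ for some unit vector $e$ and all small $s>0$.

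**(b)** Let $\varphi$ be the cost used to answer query $i$. Let $\psi\le\varphi$ be lsc with bounded domain, and suppose that $\psi(y)\ge f_i(y)$ whenever $\psi(y)<\varphi(y)$. Then $\psi$ gives the same answer to query $i$. In particular, legal moves preserve earlier answers.

*Proof.* (a) Use induction on the moves. If a new path attains $\varphi(y)$, its remaining length is positive because $y\ne z$. Otherwise, $y$ is not the old tip, since a new path starts there with value at most $v$. The induction hypothesis then applies.

(b) By continuity, for all $x$ near $x_i$ and all $y$ in the bounded set $\operatorname{dom}\psi$,
$$f_i(y)+K_i\|x-y\|^p>\varphi^p_{\gamma_i}(x).$$
Points where the two costs differ therefore solve neither proximal subproblem at $x$. ∎

### 4.2. The multiscale strategy

Set $\Theta:=4\Lambda^2$ and $A_1:=A^2+2$. Fix an integer $N\ge2$ so large that
$$M:=N^{1/\alpha}\ge2A_1(\Theta+1)^n,$$
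and put
$$\eta:=\frac{(2M)^{1-n}}{AA_1},\qquad\Gamma:=2(N+M).$$

**Lemma 4.2 (Localization).** Let $m(\mathcal C)\le A_1\eta r^{n-1}$.

**(a)** The points that are not free for $\mathcal C$ have at most the volume of a ball of radius $r/(2M)$.

**(b)** Every ball $\mathbf B(o;r)$ contains a free point $w'$ such that the members of $\mathcal C$ meeting $\mathbf B(w';\Theta r/M)$ have mass at most $\eta(r/M)^{n-1}$.

*Proof.* (a) Use Lemma 2.3(a) and $m(\mathcal C^*)\le(r/(2M))^{n-1}$.

(b) Choose $w'$ uniformly in $\mathbf B(o;r)$. Each member of $\mathcal C$ has radius at most $r/M$, so it meets $\mathbf B(w';\Theta r/M)$ with probability at most $((\Theta+1)/M)^n$. The expected mass is thus at most $\frac12\eta(r/M)^{n-1}$. Markov's inequality and (a) give the required point. ∎

We use two properties of a position with tip $w$.

- It is *$(r,t)$-clear* if $\{F>t\}\cap\mathbf B(w;\Theta r)$ is covered by a family of mass at most $\eta r^{n-1}$ for which $w$ is free.
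- It is *$(r,t)$-passable* if $\{F>t\}\cap\mathbf B(w;\Lambda r)$ is covered by a family of mass at most $A_1\eta r^{n-1}$ for which $w$ is free.

Clear positions are passable. In a passable position with $v-a\Lambda r\ge t$, Lemma 2.3(c) gives a legal move with drop $a\Lambda r$ to any free point of $\mathbf B(w;r)$.

For $r_0\ge1$, define
$$r_j:=r_0M^j,\qquad D_j:=ND_{j-1}+(N+2)a\Theta r_j,\qquad\sigma_j:=(2\Gamma D_j)^{1/p},$$
where $D_{-1}=0$. At level $j$, these are the working radius, the allowed drop and the obstacle radius. We need
$$N^j(3\sigma_j)^{n-1}\le\eta r_j^{n-1}.\tag{4.1}$$

**Lemma 4.3 (Choice of scales).**

**(a)** If $b\ne1$, a constant $r_0$ makes (4.1) hold for all $j$. Moreover, $D_j\asymp N^{j/\beta}$ and $r_j\asymp N^{j/\alpha}$.

**(b)** If $b=1$, some $r_0\asymp(J+1)^{n-2}$ makes (4.1) hold for all $j\le J$. Moreover, $D_J\asymp(J+1)^{n-1}N^J$ and $r_J\asymp(J+1)^{n-2}N^J$.

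*Proof.* We have $D_j\asymp r_0S_j$, where $S_j=\sum_{i=0}^jN^{j-i}M^i$. Hence, (4.1) follows from
$$r_0^{1-1/p}\ge CN^{j/(n-1)}S_j^{1/p}M^{-j}.$$
If $b>1$, then $M=N^{1/p+1/(n-1)}<N$ and $S_j\asymp N^j$. If $b<1$, then $N=M^b<M$ and $S_j\asymp M^j$. In both cases the right-hand side is bounded. If $b=1$, then $M=N$, $S_j=(j+1)N^j$ and $1/(p-1)=n-2$. ∎

**Theorem 4.4 (Resisting $N^j$ queries).** Assume (4.1) at levels $0,\dots,j$. Consider an $(r_j,t)$-clear position with tip $o$ and height $v$, where $D_j\le v-t\le\Gamma D_j$. Against any method, the adversary can answer the next $N^j$ queries so that:

**(a)** all moves are legal, and their paths lie in $\mathbf B(o;\Theta r_j)$;

**(b)** each query point is at distance greater than $1$ from the tip when it is answered;

**(c)** the final position is $(r_j,t)$-passable, with tip in $\mathbf B(o;2r_j)$ and height at least $v-D_j+a\Lambda r_j$.

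*Proof.* Write $r=r_j$ and $\sigma=\sigma_j$. We have $\sigma\ge1$, and (4.1) gives $2\sigma\le r$. Let $\mathcal B$ be the family witnessing clearness. Each move below is legal because it avoids $\{F>t\}$, or the corresponding set at a lower level. The drops are added up at the end of each case.

*Step 1: laying down low points.* Let $S$ be the set of points of $\mathbf B(o;4\Lambda r)$ that are free for $\mathcal B$, and let $P$ be a finite $\sigma$-net of $S$. By Lemma 2.3(c), each point of $P$ is joined to $o$ by a path of length at most $\Theta r$ that misses $\bigcup\mathcal B$. Use these paths in one move with drop $a\Theta r$. From now on, $\varphi\le v$ on $P$.

*Step 2: bounding later obstacles.* Let $\mathcal C$ consist of $\mathcal B$, of $(\mathcal B^*)^*$, and of the balls $\mathbf B(x_i;3\sigma)$ for the queries answered since Step 1. During the next $N^j$ queries, (4.1) gives $m(\mathcal C)\le A_1\eta r^{n-1}$. We claim that, whatever moves are made,
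$$\{F>t\}\cap\mathbf B(o;3\Lambda r)\subseteq\bigcup\mathcal C.\tag{4.2}$$

Older queries are covered by $\mathcal B$. For a new query, put $d=\operatorname{dist}(x_i,S)$. Step 1 gives $u_i\le v+K_i(d+\sigma)^p$. Since $K_i\ge1$ and $v-t+1\le\sigma^p$, we obtain
$$\{f_i>t\}\subseteq\mathbf B(x_i;d+2\sigma).$$
By Lemma 4.2(a), every point of $\mathbf B(o;4\Lambda r)$ is within distance $r$ of $S$. There are three cases.

1. If $\|x_i-o\|\ge(4\Lambda-1)r$, then $d\le r+\max\{0,\|x_i-o\|-4\Lambda r\}$. The obstacle is at distance at least $(4\Lambda-3)r>3\Lambda r$ from $o$.
2. If $\|x_i-o\|<(4\Lambda-1)r$ and $d<\sigma$, the obstacle lies in $\mathbf B(x_i;3\sigma)$.
3. If $\|x_i-o\|<(4\Lambda-1)r$ and $d\ge\sigma$, then $d\le r$, so no interior point of $\mathbf B(x_i;d)$ is free for $\mathcal B$. This ball lies in the closed set $\bigcup\mathcal B^*$. By Lemma 2.3(b), the obstacle lies in $\mathbf B(x_i;3d)\subseteq\bigcup(\mathcal B^*)^*$.

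This proves (4.2).

*Step 3: the case $j=0$.* Receive the query and add its ball to $\mathcal C$. Before answering, move the tip to a point of $\mathbf B(o;r)$ that is free for $\mathcal C$. Since $F$ has not yet changed, the path need only avoid $\bigcup\mathcal B$, and Lemma 2.3(c) supplies it. Now answer the query.

The tip lies outside $\mathbf B(x_i;3\sigma)$, which gives (b). The total drop is $a\Theta r+a\Lambda r\le D_0-a\Lambda r$, and (4.2) gives passability.

*Step 4: the case $j\ge1$.* Assume the theorem at level $j-1$. Repeat the following round $N$ times.

1. Choose $w'\in\mathbf B(o;r)$ by Lemma 4.2(b) for the current family $\mathcal C$, and move the tip there with drop $3a\Lambda r$. In the first round, apply Lemma 2.3(c) to $\mathcal B$. In later rounds, the tip lies in $\mathbf B(o;2r)$ and is free for $\mathcal C$, so apply it to $\mathcal C$. The path has length at most $3\Lambda r$ and stays in $\mathbf B(o;3\Lambda r)$, where (4.2) holds.
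2. Let $v'$ be the new height and put $t'=v'-D_{j-1}\ge t$. By (4.2) and the choice of $w'$, the position is $(r/M,t')$-clear. Answer $N^{j-1}$ queries by induction, and update $\mathcal C$.
3. The position is now $(r/M,t')$-passable, with some family $\mathcal C'$. By Lemma 4.2(a), some point within distance $r/M$ of the tip is free for both $\mathcal C$ and $\mathcal C'$. Move there with drop $a\Lambda r/M$, which is allowed by (c) at level $j-1$. The new tip lies in $\mathbf B(w';3r/M)\subseteq\mathbf B(o;2r)$.

Each round lowers the height by at most $3a\Lambda r+D_{j-1}$. Including Step 1, the total is at most
$$a\Theta r+N(3a\Lambda r+D_{j-1})\le D_j-a\Lambda r.$$
This justifies $t'\ge t$ in every round and gives the height bound. The final tip is free for $\mathcal C$ and lies in $\mathbf B(o;2r)$, so (4.2) gives passability. All paths stay in $\mathbf B(o;\Theta r)$, and (b) is inherited from level $j-1$. ∎

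## 5. Complexity of the ItsOPT framework

### 5.1. Proximal fixed points

**Theorem 5.1 (Optimal number of calls).** There is $C_0=C_0(n,p)$ such that the following hold whenever $H=p\gamma\Delta/\epsilon^p$ and $L=\rho/\epsilon$ are at least $C_0$. Terms containing $L$ are omitted if $\rho=\infty$.

**(a)** If $b\ne1$, then $\operatorname{Compl}(\Delta,\rho,\epsilon)\asymp\min\{H^\beta,L^\alpha\}$.

**(b)** If $b=1$, then
$$c\min\Big\{\frac H{\log^{n-1}H},\frac L{\log^{n-2}L}\Big\}\le\operatorname{Compl}(\Delta,\rho,\epsilon)\le C\min\Big\{\frac H{\log^{(n-3)/2}H},\,L\Big\}.$$

*Proof.* Normalize so that $p\gamma=\epsilon=1$.

*Upper bounds.* Since $u\ge u(0)-H$, the cube $[-3H,3H]^n$ is a trap with $x=0$ and $\lambda=1/2$.

If $L<\infty$, the cube $[-3L,3L]^n$ is a trap with $x=0$ and $\lambda=0$. To see this, let $z$ lie on its boundary and let $y\in\operatorname{prox}(z)$. If $\varphi(y)>\varphi(0)$, then $u(z)>u(0)$. Otherwise, $\|y\|\le L<\|z-y\|$, so $u(z)>\varphi(y)+\|y\|^p\ge u(0)$.

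The upper bounds now follow from Theorems 3.2 and 3.4 and the bound $H+1$ for HiPPA.

*Lower bounds.* With the scales of Lemma 4.3, take the largest $J$ such that $D_J\le H$ and $\Theta r_J\le L$. Start from the indicator function of $\{0\}$, and apply Theorem 4.4 with $\mathcal B=\emptyset$ and $t=-D_J$. The resulting cost has gap at most $H$ and domain in $\mathbf B(0;L)$.

Suppose that the method makes fewer than $N^J$ calls. Treat its output $x$ as one more query, with $\gamma'=\gamma$. Let $y\in\operatorname{prox}(x)$ at the time of this answer. If $y$ is the tip, then $\|x-y\|>1$ by Theorem 4.4(b). Otherwise, Lemma 4.1(a) and the optimality of $y$ give $p\|x-y\|^{p-1}\ge a=2p$, so again $\|x-y\|>1$.

By Lemma 4.1(b), all answers remain valid for the final cost, so the method fails on it. Thus, $\operatorname{Compl}\ge N^J$, and Lemma 4.3 gives the stated bounds. ∎

Taking $\rho=\infty$ shows when the iteration bound of [1] can be improved.

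**Corollary 5.2 (Optimality of HiPPA).** Let $(n,p)\ne(3,2)$. Then $\operatorname{Compl}(\Delta,\infty,\epsilon)\asymp\gamma\Delta/\epsilon^p$ as $\epsilon\downarrow0$ if and only if $(n-2)(p-1)>1$.

**Remark 5.3 (Finite-valued costs).** The lower bounds of Theorem 5.1 also hold for coercive, locally Lipschitz costs. Build $\varphi$ for the parameters $2^{p-1}\gamma$, $2\epsilon$ and $\rho/2$, and let $\psi=\varphi^p_\gamma$. Minimizing over the intermediate point gives
$$\psi^p_{\gamma'}=\varphi^p_{\gamma''},\qquad\operatorname{prox}^p_{\gamma'\psi}(x)-x=(\gamma'/\gamma'')^{\frac1{p-1}}\big(\operatorname{prox}^p_{\gamma''\varphi}(x)-x\big),$$
where $(\gamma'')^{1/(p-1)}=\gamma^{1/(p-1)}+(\gamma')^{1/(p-1)}$. Each query to $\psi$ is thus simulated by one query to $\varphi$, and the residual is halved when $\gamma'=\gamma$. Moreover, $\psi$ has gap at most $\Delta$, and $\{\psi\le\psi(0)\}\subseteq\mathbf B(0;\rho)$.

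### 5.2. Linear and sublinear convergence under the KL property

For $\theta\in[1-1/p,1)$ and $\mu>0$, let $\mathcal K(\theta,\mu,\Delta)$ consist of the costs with $\varphi(0)-\varphi^*\le\Delta$ that satisfy
$$\operatorname{dist}(0,\partial\varphi(y))\ge\mu(\varphi(y)-\varphi^*)^\theta\tag{5.1}$$
whenever $\varphi^*<\varphi(y)\le\varphi(0)$. Define the condition number at gap $E$ by
$$\kappa(E):=(\gamma\mu^p)^{-\frac1{p-1}}E^{1-\frac{\theta p}{p-1}}.$$
It is constant when $p=1/(1-\theta)$. For smaller $p$, it grows as $E\downarrow0$. Put
$$\mathcal T(\delta):=\begin{cases}\kappa(\Delta)^\beta\log(\Delta/\delta),&p=1/(1-\theta),\\ \kappa(\delta)^\beta,&p<1/(1-\theta).\end{cases}$$
Below, a method that stops is continued by querying its output forever.

**Theorem 5.4 (Optimal rates under the KL property).** Let $b\ne1$, and let $\kappa(\Delta)$ exceed a sufficiently large constant depending on $n,p,\theta$.

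**(a)** For each $\delta\in(0,\Delta/4]$, there is a method that finds $y$ with $\varphi(y)-\varphi^*\le\delta$ in $O(\mathcal T(\delta))$ calls, for every $\varphi\in\mathcal K(\theta,\mu,\Delta)$. If $b>1$, HiPPA does so.

**(b)** For every method, there is $\varphi\in\mathcal K(\theta,\mu,\Delta)$ with the following property for all $\delta\in(0,\Delta/4]$. In each of the first $c\mathcal T(\delta)$ calls, the envelope value at the query point and the cost at its proximal points exceed $\varphi^*+\delta$. This cost has compact domain and a unique minimizer, and it satisfies (5.1) at every other point of its domain.

*Proof.* (a) Suppose that the current point has gap at most $E$ and value at most $\varphi(0)$. Restart from it with tolerance $\epsilon=(\gamma\mu(E/2)^\theta)^{1/(p-1)}$, for which $H=2p\kappa(E/2)$. Use HiPPA if $b>1$. If $b<1$, apply Theorem 3.2(a) to the first trap in the proof of Theorem 5.1.

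After $O(\kappa(E/2)^\beta)$ calls, we have $z$ and $y\in\operatorname{prox}^p_{\gamma\varphi}(z)$ with $\|z-y\|\le\epsilon$ and $\varphi(y)\le\varphi(0)$. The optimality condition gives $\operatorname{dist}(0,\partial\varphi(y))\le\epsilon^{p-1}/\gamma$. By (5.1), the gap at $y$ is at most $E/2$. Summing over $E=\Delta,\Delta/2,\dots$ proves the claim.

(b) Scaling the cost lets us assume that $p\gamma=1$ without changing $\kappa$. Section 4 remains valid when lengths are multiplied by $s>0$, values and margins by $s^p$, and slopes by $s^{p-1}$. We apply it in phases $\ell=0,1,\dots$, with a different $s$ in each.

*Scales.* Let $E_\ell=\tau^\ell\Delta$ for a small constant $\tau\le1/4$. Let $s_\ell$ be the smallest integer power of $M$ such that
$$a_\ell:=as_\ell^{p-1}\ge\mu E_\ell^\theta.$$
Then $E_\ell/s_\ell^p\asymp\kappa(E_\ell)\ge\kappa(\Delta)$, so there is a largest $J_\ell\ge0$ with $s_\ell^pD_{J_\ell}\le E_\ell/2$. Since $D_{j+1}\le(N+M)D_j$, we also have $E_\ell\le\Gamma s_\ell^pD_{J_\ell}$. Lemma 4.3(a) gives
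$$N^{J_\ell}\asymp\kappa(E_\ell)^\beta,\qquad R_\ell:=s_\ell r_{J_\ell}\asymp s_\ell\,\kappa(E_\ell)^{\beta/\alpha}.$$
Because $\beta\le\alpha$, the exponent of $E_\ell$ in $R_\ell$ is
$$\frac\theta{p-1}+\frac\beta\alpha\Big(1-\frac{\theta p}{p-1}\Big)\ge1-\theta>0.$$
For small $\tau$, therefore, $R_\ell/R_{\ell+1}=M^k$ for some integer $k\ge1$, which may depend on $\ell$.

*Phases.* Phase $\ell$ starts from an $(R_\ell,0)$-clear position with height $E_\ell$. For $\ell=0$, take the cost equal to $\Delta$ at the origin and $+\infty$ elsewhere. Apply Theorem 4.4, scaled by $s_\ell$, with $t=0$. It answers $N^{J_\ell}$ queries and ends in an $(R_\ell,0)$-passable position with height at least $E_\ell/2$.

By Lemma 4.2(b), one move with drop $a_\ell\Lambda R$ turns an $(R,0)$-passable position into an $(R/M,0)$-clear one. Repeat this until the radius is $R_{\ell+1}$. The total drop is at most $2a_\ell\Lambda R_\ell\le E_\ell/4$. If necessary, lower the height to $E_{\ell+1}$ using a constant path. The next phase can now start.

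*The limit cost.* The paths of phase $\ell$ lie within distance $CR_\ell$ of its first tip, and $R_\ell$ decreases geometrically. The paths therefore converge to one point $y^*$. Let $\varphi$ be the infimum of all the costs constructed, with $\varphi(y^*):=0$. Near any other point, $\varphi$ agrees with the costs of all sufficiently late positions. Thus, $\varphi$ is lsc, has compact domain, and has the unique minimizer $y^*$.

Each $f_i$ is nonpositive at the first tips of all later phases, so $f_i(y^*)\le0$. By Lemma 4.1(b), all answers are valid for $\varphi$.

Let $y\in\operatorname{dom}\varphi\setminus\{y^*\}$. By Lemma 4.1(a), the value $\varphi(y)$ is attained on a path from some phase $\ell$ that continues downward with slope $a_\ell\ge\mu E_\ell^\theta\ge\mu\varphi(y)^\theta$. Every Fréchet subgradient at $y$ therefore has norm at least $\mu\varphi(y)^\theta$. Passing to limits gives (5.1).

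*Counting calls.* In phase $\ell$, the envelope values at the query points and the costs at their proximal points are at least $E_\ell/2$. The assertion thus holds for the first
$$\sum_{\ell:\,E_\ell>2\delta}N^{J_\ell}\ \ge\ c\sum_{\ell:\,E_\ell>2\delta}\kappa(E_\ell)^\beta\ \ge\ c'\mathcal T(\delta)$$
calls. ∎

At the matched order, Theorem 5.4 shows that the linear convergence in [1] cannot be made superlinear on these classes. It also shows that the order cannot be lowered.

**Corollary 5.5 (Necessity of the order $1/(1-\theta)$).** Let $n\ge2$, $\theta\in(0,1)$ and $1<p<1/(1-\theta)$. For every method that queries points $x^1,x^2,\dots$ with the fixed parameter $\gamma$, there are a KL function $\varphi$ with exponent $\theta$ and a constant $c_\varphi>0$ such that
$$\varphi^p_\gamma(x^k)-\varphi^*\ge c_\varphi\,k^{-p/(\theta p-p+1)}\qquad(k\ge1).$$
Moreover, the sequence $\{x^k\}$ does not converge R-linearly to a proximal fixed point.

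*Proof.* For $n=2$, we have $b=\beta=(p-1)/p$. Apply Theorem 5.4(b) with $\Delta$ small enough. For $n>2$, let the planar cost act on the first two coordinates, so that each query reduces to a planar one.

By (5.1), every critical point is a minimizer, and the KL inequality holds there. At noncritical points it holds automatically [1, Remark 3.9]. Every proximal fixed point $\bar x$ is critical, so $\varphi^p_\gamma(x^k)-\varphi^*\le\|x^k-\bar x\|^p/(p\gamma)$. This excludes R-linear convergence. ∎

## 6. Conclusions

Among deterministic upper levels, HiPPA has optimal order for costs with a bounded initial gap when $(n-2)(p-1)>1$. The same is true for the KL classes of Theorem 5.4. Below this threshold, trapping attains the optimal, smaller exponent. In every dimension $n\ge2$, linear convergence on all KL functions with exponent $\theta$ requires $p\ge1/(1-\theta)$ when the proximal parameter is fixed.

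On the threshold, our bounds differ by a power of a logarithm. In particular, they do not decide whether HiPPA has optimal order for $(n,p)=(3,2)$. The lower bounds do not cover randomized methods, which can be faster in the smooth setting [6]. Finally, the upper bounds assume exact proximal calls, and their constants grow rapidly with $n$.
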